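\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\iip}[1]{\langle\langle #1\rangle\rangle}
\newcommand{\ext}{v_{\rm ext}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Direct minimization with exact and nearly exact density functionals:
a four-electron counterexample and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
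\maketitle

\begin{abstract}
Schneider, Rohwedder, Neelov and Blauert proved linear convergence of direct
minimization and a quadratic bound for the energy error under smoothness and
ellipticity assumptions. They left open whether the required smoothness holds in
density functional theory. We show that it fails for the exact functional in
their setting of real, doubly occupied orbitals. Four hydrogen atoms on a
sufficiently large square have a non-degenerate singlet ground state. Every
Kohn-Sham functional with a minimizer of the correct density is
non-differentiable there, and its energy error is at least linear in the orbital
error along a smooth curve. Approximate functionals inherit this defect. If the
minimizer of a continuously differentiable Kohn-Sham functional is
$\varepsilon$-close in $H^1$ to a given set of exact orbitals, then no
preconditioned descent step of the kind analysed by these authors contracts the
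error by a factor better than $1-C\kappa^{5/2}\varepsilon$ on a ball of radius
$C\varepsilon$. Here $\kappa$ is the ratio of the spectral bounds of the
preconditioner relative to $H^1$, and $C$ is independent of the functional.
\end{abstract}

\section{Introduction}

Density functional theory rests on the promise that a few single particle
functions give the exact ground state density of a molecule, provided that the
right exchange correlation energy is used. Numerical methods are analysed for
smooth approximations of this energy. It is natural to ask whether their
convergence properties survive when the approximation is improved. For a closed
shell system of $2N$ electrons, the computational task is the following.
\medskip

{\bf Problem 1:} Minimize
\begin{equation}\label{KS}
\cJ(\Phi)=T(\Phi)+G(n_\Phi),\qquad
T(\Phi)=\frac12\sum_{i=1}^N\int|\nabla\varphi_i|^2,\qquad
n_\Phi=\sum_{i=1}^N\varphi_i^2,
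\end{equation}
over all real $L_2$-orthonormal $\Phi=(\varphi_1,\dots,\varphi_N)\in V^N$, where
$V=H^1(\R^3)$.
\medskip

The term $G$ collects the external, Hartree and exchange correlation energies.
We allow it to be an \emph{arbitrary} real valued function of the density, which
may be nonlocal and may be designed for a single molecule. We then call $\cJ$ a
\emph{Kohn-Sham functional}. Minimizers are always global minimizers.

Schneider, Rohwedder, Neelov and Blauert \cite{SRNB} analyse three
preconditioned descent algorithms for such problems. Let $\Psi$ be a minimizer
and $D$ the $L_2$-projector onto its span. For smooth $\cJ$ with an elliptic
Hessian, their Theorem~1 states that near $\Psi$ each step
$\Phi\mapsto\Phi^+$ satisfies
\begin{equation}\label{contr}
\|(I-D)\Phi^+\|_{\hat B}\le\chi\,\|(I-D)\Phi\|_{\hat B},\qquad\chi<1,
\end{equation}
in a norm induced by the preconditioner. For twice continuously differentiable
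$\cJ$, their Theorem~2 gives
\begin{equation}\label{quad}
\cJ(\Phi)-\cJ(\Psi)\le K\,\|(I-D)\Phi\|_{H^1}^2 .
\end{equation}
In \cite[Section 5.5]{SRNB}, the differentiability behind \eqref{quad} is left
open for density functional theory, because the exact exchange correlation
potential is unknown. Later convergence analyses such as \cite{Levitt,CKL} also
work with smooth functionals.

We answer this question in the negative, using the neutral molecule ${\rm H}_4$
with its nuclei on a sufficiently large square. Its ground state is a
non-degenerate singlet. Nevertheless, \emph{every} Kohn-Sham functional with a
minimizer of the true density is non-differentiable at that minimizer, and
\eqref{quad} fails even if the exponent $2$ is replaced by any number greater
than $1$ (Theorem~\ref{thm:exact}).

We then derive lower bounds for approximate functionals
(Theorem~\ref{thm:approx}). Suppose that the minimizer is $\varepsilon$-close to
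a given set of exact orbitals. If \eqref{quad} holds on a ball of radius
$C\varepsilon$, then $K\gtrsim1/\varepsilon$. If $\cJ$ is $C^1$ and
\eqref{contr} holds on this ball, then $1-\chi\lesssim\varepsilon$, for every
step size and every preconditioner with a given ratio of spectral bounds. As the
model improves, either the neighbourhood or the rate in the convergence theorem
must therefore deteriorate.

The reason is that two different subspaces minimize $T$ at the true density. We
deform them so that their densities stay equal while their kinetic energies
separate at first order. The unknown term $G$ then cancels from the comparison.
The main step is a rigidity result for $N=2$: for any four-electron molecule,
different minimizing subspaces \emph{always} separate in this way
(Proposition~\ref{prop:split} and Lemma~\ref{lem:regular}).

Several other irregularities of exact density functionals are known. The
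derivative discontinuities of \cite{PPLB,MCY} concern changes of the electron
number of a system or of a dissociated fragment. The non-differentiability of
Lieb's functional \cite{Lammert,KEHT} comes from perturbations with uncontrolled
kinetic energy, which the $H^1$ topology of the orbitals excludes. Levy
\cite{Levy} and Lieb \cite{Lieb} used degenerate shells to construct densities
that are not pure ground state densities, and Lieb showed that the determinantal
kinetic energy functional is not convex. For actual molecules, including
${\rm H}_2+{\rm H}_2$, Schipper, Gritsenko and Baerends \cite{SGB1,SGB2} found
numerically that a non-interacting ground state representation requires
ensembles. These findings suggested our choice of molecule.

The closest rigorous result that we know of is \cite{OAI}. It constructs a
three-electron diatomic ion of large nuclear charge whose density has no
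Kohn-Sham potential in $L_{3/2}+L_\infty$, even for ensembles. A formal
potential exists there, and the obstruction is its behaviour at infinity. Our
result does not cover ensembles. For Problem~1, however, it excludes a
derivative of any kind, uses only smooth and compactly supported changes of the
density, and gives quantitative bounds for approximate functionals.

Section~\ref{sec:two} treats two orbitals with a prescribed density, and
Section~\ref{sec:H4} constructs the example. The algorithms are recalled in
Section~\ref{sec:alg}. The main results are stated and proved in
Section~\ref{sec:main}.

\section{Optimization at fixed density}\label{sec:two}

\subsection{Basic notations}

From now on $N=2$. We write $\|\cdot\|$ for the $H^1$-norm, $\|\cdot\|_*$ for
its dual and $\|\cdot\|_2$ for the $L_2$-norm. The $L_2$ pairing is
$\ip{\cdot,\cdot}$ for functions and $\iip{\cdot,\cdot}$ for pairs of functions.
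Operators act on pairs componentwise. The Stiefel manifold of orthonormal pairs
is $\cV$, and $[\Phi]$ is the class of $\Phi$ under $O(2)$. We put
\[
T_s(n)=\inf\{T(\Phi):\Phi\in\cV,\ n_\Phi=n\}
\]
and denote the set of minimizers by $\cK(n)$. This set is nonempty whenever an
admissible pair exists, since a bounded sequence in $V^2$ with fixed density is
precompact in $L_2$.

We identify $\Phi$ with the complex function $Z=\varphi_1+i\varphi_2$. Then
$n_\Phi=|Z|^2$, and $\Phi\in\cV$ means $\int|Z|^2=2$ and $\int Z^2=0$.
Fermionic ground state densities can have zeros \cite{CDG}, so we do not assume
that $n$ is positive everywhere.

\begin{definition}
A density $n\ge0$ with $\int n=2$ and $\sqrt n\in V$ is \emph{regular} if it is
real analytic outside a finite set $\cN$ and
$\Omega=\{x\notin\cN:n(x)>0\}$ is connected. By $\cW$ we denote the set of
bounded $w\in H^1_{\rm loc}(\Omega)$ with $\int_\Omega n|\nabla w|^2<\infty$.
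\end{definition}

Whether or not $\Omega$ is connected, there are Lipschitz functions
$0\le\zeta_k\le1$ with compact support in $\Omega$ such that
\begin{equation}\label{cutoff}
\zeta_k\to1\ \text{ pointwise on }\Omega,\qquad\int n|\nabla\zeta_k|^2\to0 .
\end{equation}
Indeed, take the product of $\min\{1,(k\sqrt n-1)_+\}$ and a standard cutoff
which vanishes within distance $1/k$ of $\cN$ and for $|x|>2k$. The first factor
contributes at most $4\int_{\{0<\sqrt n<2/k\}}|\nabla\sqrt n|^2\to0$. The
contribution of the second tends to zero by Hardy's inequality and dominated
convergence.

Approximating $w\in\cW$ by $\zeta_kw$, we see that $\sqrt n\,w\in V$. We also
see that an equation $-\dv(n\nabla w)=f$ in $\Omega$, with $w\in\cW$ and
$f\in L_1$, may be tested with every element of $\cW$.

We use the classical description of orbitals by an amplitude and a phase
\cite{Harriman,DM}; a related phase minimization occurs in \cite{OAI}. For real
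$\theta\in\cW$, the pair $Z=\sqrt n\,e^{i\theta/2}$ satisfies
\begin{equation}\label{phase}
T(Z)=\frac12\int|\nabla\sqrt n|^2+\frac18\int n|\nabla\theta|^2,\qquad
Z\in\cV\iff\int ne^{i\theta}=0 .
\end{equation}
The next lemma gives an orthonormalization that does not change the density.

\begin{lemma}\label{lem:Q}
Let $Z\in\cV$ have a regular density. There is a smooth map $\omega$ from a
neighbourhood of $Z$ in $V^2$ to a two-dimensional space of real functions in
$C_c^\infty(\Omega)$ such that $Q(Y)=Ye^{i\omega(Y)/2}$ satisfies
$\int Q(Y)^2=0$. Moreover, $\omega(Y)=0$ whenever $\int Y^2=0$. For real
$f\in C_c^\infty(\Omega)$,
\begin{equation}\label{Qder}
\int fZ^2=0\quad\Longrightarrow\quad
\frac{d}{ds}Q(e^{isf}Z)\Big|_{s=0}=ifZ .
\end{equation}
\end{lemma}

\begin{proof}
The real linear map $f\mapsto\int fZ^2$ is onto $\C$. Otherwise $Z^2$ takes its
values in a line, so that $Z/\sqrt n\in H^1_{\rm loc}(\Omega)$ takes at most
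four values. It is then constant, which contradicts $\int Z^2=0$. Choose a
two-dimensional space on which this map is bijective, and apply the implicit
function theorem to $\int Y^2e^{i\omega}=0$. Differentiating this equation along
$Y=e^{isf}Z$ gives $\int(2f+\dot\omega)Z^2=0$, which proves \eqref{Qder}.
\end{proof}

\subsection{Optimality conditions and a normal form}

We first show that every minimizing subspace contains a positive orbital, and
that this orbital solves a Schr\"odinger type equation.

\begin{proposition}\label{prop:normal}
Let $n$ be regular. Every class in $\cK(n)$ has a representative
$Z=\sqrt n\,e^{i\theta/2}$, where $\theta\in\cW$ is analytic and nonconstant on
$\Omega$, $|\theta|<\pi$, and
\begin{equation}\label{EL}
-\dv(n\nabla\theta)=\mu\,n\sin\theta\quad\text{in }\Omega,\qquad\mu>0 .
\end{equation}
The positive function $w=\cos(\theta/2)$ satisfies
\begin{equation}\label{weq}
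-\dv(n\nabla w)=\tfrac14\,n\,(q-2\mu)\,w,\qquad
q:=|\nabla\theta|^2+2\mu\cos\theta .
\end{equation}
\end{proposition}

We call such a representative a \emph{normal form}.

\begin{proof}
Let $Z\in\cK(n)$. An $H^1$ map from a ball to the unit circle has an $H^1$ phase
\cite{BBM}. Hence $Z=\sqrt n\,e^{i\theta/2}$ locally in $\Omega$. The quantities
$\nabla\theta$ and $e^{i\theta}$ are globally defined, and \eqref{phase} holds.
By \eqref{Qder}, $\int n\nabla\theta\cdot\nabla f=0$ for all real test functions
$f$ with $\int nfe^{i\theta}=0$. Thus
$-\dv(n\nabla\theta)=n\,{\rm Im}(\lambda e^{i\theta})$ for some $\lambda\in\C$.
After multiplying $Z$ by a constant phase we have \eqref{EL} with $\mu\ge0$.
By elliptic regularity $\theta$ is smooth, and smooth solutions of analytic
elliptic equations are analytic \cite{Morrey}. So \emph{every} element of
$\cK(n)$ is analytic on $\Omega$.

Write $e^{-i\alpha}Z=\psi_1^\alpha+i\psi_2^\alpha$. The continuous function
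\[
\alpha\longmapsto\ip{|\psi_1^\alpha|,\psi_2^\alpha}
\]
changes sign when $\alpha$ is replaced by $\alpha+\pi$, so it has a zero. For
this $\alpha$, the pair $(|\psi_1^\alpha|,\psi_2^\alpha)$ is orthonormal and has
the same density and kinetic energy as $Z$. It therefore belongs to $\cK(n)$.
Both $\psi_1^\alpha$ and $|\psi_1^\alpha|$ are then analytic on the connected
set $\Omega$, so $\psi_1^\alpha$ does not change sign.

Consequently $Z/\sqrt n$ takes its values in a closed half circle. The phase
$\theta$ is therefore globally defined, with values in an interval of length
$2\pi$. The substitutions $\theta\mapsto\theta\pm2\pi$ and
$\theta\mapsto-\theta$ preserve both $[Z]$ and \eqref{EL}, so we may assume
$-\pi\le\theta\le2\pi$. The constraint in \eqref{phase} shows that $\theta$ is
not constant. Testing \eqref{EL} with $\theta$ gives $\mu\ne0$. Testing with
$(\theta-\pi)_+$ gives
\[
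\int n|\nabla(\theta-\pi)_+|^2=\mu\int n\,(\theta-\pi)_+\sin\theta\le0 .
\]
Thus $(\theta-\pi)_+$ is constant, hence zero, and $w\ge0$. The chain rule yields
\[
-\dv(n\nabla w)=\tfrac14nw|\nabla\theta|^2-\mu nw\sin^2(\theta/2),
\]
which is \eqref{weq}. Since $\int nw^2=1$, the strong maximum principle gives
$w>0$ on $\Omega$, that is, $|\theta|<\pi$.
\end{proof}

\subsection{Competing minimizers}

\begin{lemma}\label{lem:rigid}
Let $n$ be regular, and let $Z,Z'\in\cK(n)$ be normal forms with associated
functions $q,q'$. If $q-q'$ is constant, then $[Z]=[Z']$.
\end{lemma}

\begin{proof}
Put $\tilde q=(q-2\mu)/4$ and $\tilde q'=(q'-2\mu')/4$. Both $n\tilde q$ and
$n\tilde q'$ are integrable. Testing the equation \eqref{weq} for $w$ with $w'$,
and conversely, gives $(\tilde q-\tilde q')\int nww'=0$. Hence
$\tilde q=\tilde q'$.

For $t>0$, test the equation for $w'$ with $w'$ and the equation for $w$ with
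$w'^2/(w+t)\in\cW$. Subtraction gives Picone's identity
\[
\int n\Big|\nabla w'-\frac{w'}{w+t}\nabla w\Big|^2
=\int n\,\tilde q\,w'^2\,\frac{t}{w+t} .
\]
The right hand side tends to zero with $t$. By Fatou's lemma, $w'/w$ is constant
on $\Omega$, and normalization gives $w'=w$. Therefore $\theta'^2=\theta^2$. By
analyticity, $\theta'=\theta$ or $\theta'=-\theta$ on all of $\Omega$.
\end{proof}

\begin{proposition}\label{prop:split}
Let $n$ be regular and $\Psi,\Psi'\in\cK(n)$ with $[\Psi]\ne[\Psi']$. There are
$c,t_0>0$ and smooth curves $\Phi_t,\Phi_t'\in\cV$, $|t|\le t_0$, with
$\Phi_0=\Psi$ and $\Phi'_0=\Psi'$, such that
\[
n_{\Phi_t}=n_{\Phi_t'},\qquad T(\Phi_t)-T(\Phi_t')\ge ct\quad(0\le t\le t_0).
\]
\end{proposition}

\begin{proof}
We may assume that $\Psi,\Psi'$ are normal forms $Z,Z'$. By
Lemma~\ref{lem:rigid}, $q-q'$ is not constant. Hence there is
$g\in C_c^\infty(\Omega)$ with
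\[
\int ng=0,\qquad\int ng\,(q-q')>0 .
\]
Let $Q,Q'$ be the maps of Lemma~\ref{lem:Q} at $Z,Z'$, and set
\[
\Phi_t=Q(\sqrt{1+tg}\,Z),\qquad\Phi_t'=Q'(\sqrt{1+tg}\,Z').
\]
Both pairs belong to $\cV$ and have the density $(1+tg)n$. The phase of $\Phi_t$
is $\theta+\omega_t$, with $\omega_0=0$. Differentiating the constraint in
\eqref{phase} and taking real parts gives
$\int n\dot\omega_0\sin\theta=\int ng\cos\theta$. By \eqref{EL},
\[
\frac d{dt}\int(1+tg)\,n\,|\nabla(\theta+\omega_t)|^2\Big|_{t=0}
=\int ng|\nabla\theta|^2+2\mu\int n\dot\omega_0\sin\theta=\int ngq .
\]
The same computation applies to $\Phi_t'$. The first term of the kinetic energy
in \eqref{phase} is common to both curves. Thus $T(\Phi_t)-T(\Phi_t')$ vanishes
at $t=0$ and has the derivative $\frac18\int ng(q-q')>0$ there.
\end{proof}

\section{A four-electron example in electronic structure}\label{sec:H4}

\subsection{Ground state densities}

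For nuclei of charges $z_\nu>0$ at points $a_\nu$, let
$\ext(x)=-\sum_\nu z_\nu/|x-a_\nu|$ and
\[
h=-\tfrac12\Delta+\ext,\qquad
H=\sum_{j=1}^4h_j+\sum_{i<j}\frac1{|x_i-x_j|} .
\]
Electronic states are the antisymmetric elements of
$L_2(\R^{12})\otimes(\C^2)^{\otimes4}$. Given a normalized electronic ground
state $\Xi$ with energy $E_0$, we denote by $n_0$ one half of its spin-summed
density. The Hoffmann-Ostenhof inequality \cite{HO} bounds
$\frac12\int|\nabla\sqrt{2n_0}|^2$ by the kinetic energy of $\Xi$. Hence
$\sqrt{n_0}\in V$ and
\begin{equation}\label{HO}
2\ip{\sqrt{n_0},h\sqrt{n_0}}\le E_0 .
\end{equation}

\begin{lemma}\label{lem:regular}
The density $n_0$ is regular.
\end{lemma}

\begin{proof}
The density of any $L_2$ eigenfunction of $H$ is real analytic away from the
nuclei \cite[Theorem 1.1]{FHHS}. Suppose that $\Omega$ is the disjoint union of
nonempty open sets $\Omega_1,\Omega_2$. The functions
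$F_k(\bx)=\prod_j(1_{\Omega_1}\zeta_k)(x_j)$ are symmetric and Lipschitz, and by
\eqref{cutoff}
\[
\ip{F_k\Xi,(H-E_0)F_k\Xi}=\frac12\int|\nabla F_k|^2|\Xi|^2
\le\int n_0|\nabla\zeta_k|^2\to0 .
\]
The form of $H-E_0$ is closed and nonnegative on electronic states. Hence the
limit $\Xi_1=1_{\Omega_1^4}\Xi$ lies in its kernel. Each of $\Xi_1$ and
$\Xi-\Xi_1$ solves the Schr\"odinger equation and vanishes on an open set.
Solutions are analytic on the connected set where no two particles coincide.
Both functions therefore vanish, which is a contradiction.
\end{proof}

\subsection{Four hydrogen atoms on a square}

From now on $z_\nu=1$, and $a_1,\dots,a_4$ are the points $(\pm L/2,\pm L/2,0)$
in cyclic order. In this section, $o(1)$ refers to $L\to\infty$, and the positive
constants $c,C$ do not depend on $L$.

\begin{proposition}\label{prop:singlet}
For large $L$, the electronic ground state exists and is a non-degenerate
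singlet, and $E_0=-2+o(1)$.
\end{proposition}

This auxiliary fact is the familiar prediction of the Heisenberg model
\cite{Herring}, and we claim no novelty for it. For completeness we give a
proof. It combines Agmon estimates \cite{Agmon}, an interaction matrix in the
manner of \cite{HS}, and a lower bound for the splitting in the manner of
\cite{KiS}. We first consider $H$ on all of $L_2(\R^{12})$, without spin or
symmetry.

Put $\eta=10^{-3}$. Let $\mathbb B_\nu$ be the ball of radius $\eta L$ around
$a_\nu$, and let $1_{\rm out}$ be the indicator function of the complement of
these four balls. Let $\phi_\nu\ge0$ be the hydrogen ground state at $a_\nu$,
cut off smoothly and radially between the radii $\eta L/4$ and $\eta L/2$, and
normalized. Let $p$ be the projector onto the span of the $\phi_\nu$. For
$\sigma\in S_4$ put $\Gamma_\sigma(\bx)=\prod_j\phi_{\sigma(j)}(x_j)$. Let
$\Pi_\sigma$ be the projector onto $\Gamma_\sigma$ and
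$\Pi=\sum_\sigma\Pi_\sigma$. Note that $\|(H+2)\Gamma_\sigma\|_2=o(1)$.

\begin{lemma}\label{lem:loc}
For some $0<c\le1$,
\begin{align}
h-\tfrac12(1-\eta)^21_{\rm out}&\ge-\tfrac12+c(I-p)-o(1),\label{one}\\
H-\tfrac12(1-\eta)^2\textstyle\sum_j1_{\rm out}(x_j)&\ge-2+c(I-\Pi)-o(1).
\label{four}
\end{align}
\end{lemma}

\begin{proof}
Choose a partition $m_0^2+\dots+m_4^2=1$ with gradients $\cO(1/L)$, such that
for $\nu\ge1$ the function $m_\nu$ is supported in $\mathbb B_\nu$ and equals
one within distance $\eta L/2$ of $a_\nu$. On the support of $m_\nu$, $\nu\ge1$,
the spectrum of hydrogen bounds the left hand side of \eqref{one} from below by
$-\frac12+\frac38(I-p)-o(1)$. On the support of $m_0$ it is at least
$-\frac12(1-\eta)^2-o(1)$. The IMS localization formula gives \eqref{one}.

Let $P_0=p^{\otimes4}$. Summing \eqref{one} over the electrons gives the lower
bound $-2+c(I-P_0)-o(1)$ for the one-body terms in \eqref{four}. The repulsion
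is at least $sW$ for $0<s\le1$, where $W=\sum_{i<j}\min\{1,|x_i-x_j|^{-1}\}$.
Since $0\le W\le6$,
\[
W\ge\tfrac12P_0WP_0-6(I-P_0).
\]
The $256$ products of the $\phi_\nu$ have disjoint supports, and those with a
repeated factor give $W$ an expectation of at least some $c'>0$. Thus
$P_0WP_0\ge c'(P_0-\Pi)$. A small fixed $s$ yields \eqref{four}.
\end{proof}

By \eqref{four} and the min-max principle, $H$ has exactly $24$ eigenvalues
below $-2+c/2$, all equal to $-2+o(1)$. Their spectral projector $P$ satisfies
$P=\Pi+o(1)$ in norm. Symmetric orthonormalization of the $P\Gamma_\sigma$
defines an isometry $\iota$ from $\R^{S_4}$ onto the range of $P$, which
commutes with permutations of the electrons. The trivial and the sign
representation each occur once in $\R^{S_4}$. They give eigenfunctions
\begin{equation}\label{pm}
\Xi_+=\frac1{\sqrt{24}}\sum_\sigma\Gamma_\sigma+o(1),\qquad
\Xi_-=\frac1{\sqrt{24}}\sum_\sigma\sgn(\sigma)\Gamma_\sigma+o(1)
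\quad\text{in }L_2,
\end{equation}
with eigenvalues $E_\pm$. The unrestricted ground state of $H$ is unique,
positive and locally Lipschitz \cite{Simon}, so it is $\Xi_+$.

\begin{lemma}\label{lem:gap}
For large $L$, $E_--E_+\ge e^{-2.5L}$.
\end{lemma}

\begin{proof}
Let $\ell=-\log\Xi_+$. Harnack's inequality holds for Schr\"odinger equations
with Kato class potentials, with a constant controlled by the radius and the
Kato modulus \cite{AS}. For our potential this modulus is bounded uniformly in
$L$. Hence the oscillation of $\ell$ on balls of any fixed radius is uniformly
bounded. By \eqref{pm}, $\ell(\bx_0)\le C$ at $\bx_0=(a_1,a_2,a_3,a_4)$. We will
use the ground state representation
\begin{equation}\label{gsr}
\ip{g,(H-E_+)g}=\tfrac12\|\nabla g+g\nabla\ell\|_2^2
=\tfrac12\|\Xi_+\nabla(g/\Xi_+)\|_2^2,\qquad g\in C_c^\infty .
\end{equation}

Put $\xi=(a_2-a_1,a_1-a_2,0,0)$, so that $|\xi|=\sqrt2L$. Let $g_s$ be the
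translate of $\gamma\otimes\gamma\otimes\gamma'\otimes\gamma'$ by $\bx_0+s\xi$.
Here $\gamma,\gamma'\in C_c^\infty(\R^3)$ are normalized and independent of $L$,
$\|\nabla\gamma\|_2$ is small, and $\gamma'$ is close in $H^1$ to the hydrogen
ground state. By Hardy's inequality, each repulsion term involving one of the
first two electrons has expectation at most $2\|\nabla\gamma\|_2$. We can
therefore arrange $\ip{g_s,Hg_s}\le-0.9$, and so
$\ip{g_s,(H-E_+)g_s}\le1.21$, for all $s$ and large $L$. By \eqref{gsr},
\[
\frac d{ds}\int g_s^2\ell=\int g_s\,\xi\cdot(g_s\nabla\ell+\nabla g_s)
\le\sqrt2L\sqrt{2.42}=2.2L .
\]
Together with the oscillation bound, this gives $\Xi_+\ge ce^{-1.1L}$ on
$\mathbb B+s\xi$ for $0\le s\le\frac12$, where $\mathbb B$ is the unit ball
around $\bx_0$. Exchanging $x_1$ and $x_2$ gives the same bound for
$\frac12\le s\le1$.

Let $f=\Xi_-/\Xi_+$. By \eqref{pm}, $f=1+o(1)$ in $L_2(\mathbb B)$ and
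$f=-1+o(1)$ in $L_2(\mathbb B+\xi)$. Approximating $\Xi_-$ in \eqref{gsr} gives
$\|\Xi_+\nabla f\|_2^2\le2(E_--E_+)$. Hence
\begin{align*}
c&\le\int_{\mathbb B}|f(\bx+\xi)-f(\bx)|^2\,d\bx
\le|\xi|^2\int_0^1\!\!\int_{\mathbb B+s\xi}|\nabla f|^2\,d\bx\,ds\\
&\le CL^2e^{2.2L}(E_--E_+).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singlet}]
By \eqref{four}, the operator $H_\sigma=H+\Pi-\Pi_\sigma$ has a simple lowest
eigenvalue $E=-2+o(1)$, with normalized eigenfunction
$\Xi_\sigma=\Gamma_\sigma+o(1)$. By symmetry, $E$ does not depend on $\sigma$.
Put $b_{\tau\sigma}=\ip{\Gamma_\tau,\Xi_\sigma}$ for $\tau\ne\sigma$ and
$b_{\sigma\sigma}=0$. Then
\[
(H-E)P\Xi_\sigma=-\sum_\tau b_{\tau\sigma}P\Gamma_\tau .
\]
Both $(P\Xi_\sigma)$ and $(P\Gamma_\sigma)$ differ by $o(1)$ from the
orthonormal basis defining $\iota$. With $|b|$ the matrix norm, it follows that
\begin{equation}\label{eff}
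\iota^*(H-E)\iota=-b+o(|b|).
\end{equation}

To estimate $b$, let $d(x,y)$ be the infimum, over paths from $x$ to $y$, of the
length of the part outside the balls $\mathbb B_\nu$. Then
$d(x,y)\ge|x-y|-8\eta L$ and $|\nabla_xd|\le1_{\rm out}$. The function
\[
F(\bx)=\min\Big\{3L,\ (1-\eta)\sum_jd(x_j,a_{\sigma(j)})\Big\}
\]
is constant on the support of each $\Gamma_\tau$ and zero on that of
$\Gamma_\sigma$. In particular, $e^F$ commutes with all $\Pi_\tau$. By
\eqref{four},
\[
0=\ip{e^F\Xi_\sigma,(H_\sigma-E-\tfrac12|\nabla F|^2)e^F\Xi_\sigma}
\ge(c-o(1))\|e^F\Xi_\sigma\|_2^2-c ,
\]
so that $\|e^F\Xi_\sigma\|_2\le2$.

Call $\sigma$ and $\tau$ adjacent if they differ by an exchange of the electrons
at two neighbouring corners, and let $A$ be the adjacency matrix. For all other
pairs $\tau\ne\sigma$ we have $\sum_j|a_{\tau(j)}-a_{\sigma(j)}|\ge2\sqrt2L$,
and hence $|b_{\tau\sigma}|\le2e^{-2.7L}$. By symmetry, all adjacent pairs have
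the same entry $\beta$. Thus $b=\beta A+\cO(e^{-2.7L})$.

The matrix $A$ equals $4$ on the constant vector and $-4$ on the sign vector.
So \eqref{eff} gives $E_--E_+=8\beta+o(|\beta|)+\cO(e^{-2.7L})$.
Lemma~\ref{lem:gap} now implies $\beta\ge e^{-2.5L}/10$, and therefore
\[
\iota^*(H-E)\iota=\beta\,(-A+o(1)),\qquad\beta>0 .
\]

An antisymmetric element of $\R^{S_4}\otimes(\C^2)^{\otimes4}$ is determined by
its component at the identity permutation. On this component, $-A$ acts as the
sum of the four exchanges of neighbouring spins. In terms of the spin operators
$\mathbf s_\nu$, this sum is
\[
2+(\mathbf s_1+\mathbf s_2+\mathbf s_3+\mathbf s_4)^2
-(\mathbf s_1+\mathbf s_3)^2-(\mathbf s_2+\mathbf s_4)^2 .
\]
Its lowest eigenvalue $-2$ is simple, and the next one is $0$. The electronic
ground state is therefore simple for large $L$. By spin rotation invariance, it
is a singlet.
\end{proof}

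\subsection{Non-uniqueness of the exact orbitals}

We call the elements of $\cK(n_0)$ \emph{exact orbitals}. By
Proposition~\ref{prop:singlet}, $n_0$ has all the symmetries of the square.

\begin{proposition}\label{prop:nonunique}
For large $L$, the set $\cK(n_0)$ contains at least two classes.
\end{proposition}

\begin{proof}
By \eqref{HO} and \eqref{one}, $\|(I-p)\sqrt{n_0}\|_2=o(1)$. Hence the mass of
$n_0$ in the slab $|x^{(1)}|\le1$ is $o(1)$, where $x^{(k)}$ denotes the $k$-th
coordinate. Let
\[
\theta_s(x)=s\max\{-1,\min\{1,x^{(1)}\}\}.
\]
By symmetry, $\int n_0\sin\theta_s=0$. The integral $\int n_0\cos\theta_s$
equals $2$ at $s=0$ and $-2+o(1)$ at $s=\pi$, so it vanishes in between. By
\eqref{phase}, $\cK(n_0)$ is nonempty and
$T_s(n_0)\le\frac12\|\nabla\sqrt{n_0}\|_2^2+o(1)$. Thus every
$\Psi\in\cK(n_0)$ satisfies $\sum_i\ip{\psi_i,h\psi_i}\le-1+o(1)$, and
\eqref{one} gives
\begin{equation}\label{near}
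\|(I-p)\psi_i\|_2=o(1),\qquad i=1,2 .
\end{equation}

Suppose that there is only one class. Let $\Psi$ be a normal form, with phase
$\theta$. For a symmetry $r$ of the square we have $[\Psi\circ r]=[\Psi]$, which
means that $\theta\circ r=\pm\theta+\alpha$ with a constant $\alpha$. Both
phases solve \eqref{EL}, so $\sin(\pm\theta+\alpha)=\sin(\pm\theta)$. The range
of $\theta$ is a nontrivial interval, hence $\alpha\in2\pi\mathbb Z$. Since
$|\theta|<\pi$, we get $\theta\circ r=\pm\theta$.

The reflections $r_1,r_2$ in the planes $x^{(1)}=0$ and $x^{(2)}=0$ are
conjugate in the symmetry group. They therefore produce the same sign.

If the sign is positive, both orbitals are invariant under $r_1$ and $r_2$.
These reflections generate a group that acts transitively on the nuclei. Hence
$p\psi_1$ and $p\psi_2$ are both multiples of $\sum_\nu\phi_\nu$. This
contradicts \eqref{near} and orthonormality.

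If the sign is negative, $\psi_1$ is even and $\psi_2$ is odd under both
reflections. Then $\tilde\psi_2=\sgn(x^{(2)})\psi_2$ belongs to $V$. It is odd
under $r_1$ and even under $r_2$, so it is orthogonal to $\psi_1$ and to
$\psi_2$. The pair $(\psi_1,\tilde\psi_2)$ has the same density and kinetic
energy as $\Psi$ and spans another subspace. This is again a contradiction.
\end{proof}

\section{The descent algorithms}\label{sec:alg}

Let $\cJ$ be of the form \eqref{KS} and continuously differentiable on an open
subset of $V^2$. A \emph{preconditioner} is a symmetric operator $B:V\to V'$
with
\begin{equation}\label{prec}
\vartheta\|\varphi\|^2\le\ip{B\varphi,\varphi}\le\Theta\|\varphi\|^2,\qquad
\vartheta>0,\qquad\kappa:=\Theta/\vartheta .
\end{equation}
The step size is absorbed into $B$ and does not affect $\kappa$. For
$\Phi\in\cV$, with $L_2$-projector $D_\Phi$ onto its span, put
\[
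R=(I-D_\Phi)\cJ'(\Phi),\qquad S=B^{-1}R,\qquad X=(I-D_\Phi)S .
\]
The three algorithms of \cite{SRNB} compute the next iterate $\Phi^+$ as
follows.
\medskip

\noindent\textbf{Algorithm 1:} Orthonormalize $\Phi-S$.\\
\textbf{Algorithm 2:} Orthonormalize $\Phi-X$.\\
\textbf{Algorithm 3:} Set $\Phi^+=\exp(-\hat X)\Phi$, where
$\hat X=\sum_i\big(X_i\ip{\varphi_i,\cdot}-\varphi_i\ip{X_i,\cdot}\big)$.
\medskip

For a minimizer $\Psi$ and $D=D_\Psi$, the norm in \eqref{contr} comes from the
inner product $(\cdot,\cdot)_{\hat B}=\iip{\hat B\cdot,\cdot}$, where
$\hat B^{-1}=(I-D)B^{-1}(I-D)+D$. This norm is invariant under $O(2)$, so
\eqref{contr} does not depend on the representative of $[\Phi^+]$.

\begin{lemma}\label{lem:step}
Let $\Phi,\Psi$ lie in a bounded subset of $\cV$. The following statements hold
with constants that depend only on this subset.
\begin{enumerate}
\item[(i)] $\|R\|_*\le\Theta\|S\|$ and $\|S\|\le\kappa\|X\|$.
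\item[(ii)] For small $\|S\|$, each algorithm gives, up to the choice of a
representative, $\Phi^+=\Phi-X+\cO(\|S\|^2)$.
\item[(iii)] If $W\in V^2$ and $DW=0$, then
\[
c\vartheta\|W\|^2\le\|W\|_{\hat B}^2\le\Theta\|W\|^2,\qquad
\big((I-D)B^{-1}(I-D)R,W\big)_{\hat B}=\iip{R,W}.
\]
\item[(iv)] Along a smooth curve in $\cV$,
$\frac d{ds}\cJ(\Phi)=\iip{R,\dot\Phi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{prec}. The second follows from
$\vartheta\|S\|^2\le\iip{R,S}=\iip{R,X}\le\Theta\|S\|\|X\|$.

(ii) We have $\Phi-S=\Phi(I-M)-X$ with a matrix $M=\cO(\|S\|)$. This pair has
the same span as $\Phi-X(I-M)^{-1}$, whose Gram matrix is $I+\cO(\|S\|^2)$.
Symmetric orthonormalization proves the claim for Algorithm~1, and with $M=0$
for Algorithm~2. For Algorithm~3, use $\hat X\Phi=X$ and the fact that $\hat X$
has norm $\cO(\|S\|)$ on $V$.

(iii) The identity follows from the definition of $\hat B$. For the bounds, put
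$Y=B^{-1}\hat BW$. Then $DBY=0$ and $(I-D)Y=W$, so that
\[
\|W\|_{\hat B}^2=\iip{BY,W}=\iip{BY,Y}.
\]
The lower bound follows from $\|W\|\le C\|Y\|$, and the upper bound from the
Cauchy-Schwarz inequality for $B$.

(iv) The pair $D_\Phi\dot\Phi$ is tangent to the class $[\Phi]$, on which $\cJ$
is constant.
\end{proof}

\section{Lower bounds}\label{sec:main}

\subsection{Setting and main results}

Fix any $L$ for which Propositions~\ref{prop:singlet} and~\ref{prop:nonunique}
hold. A minimizer $\Psi$ of a Kohn-Sham functional always belongs to
$\cK(n_\Psi)$. In particular, it consists of exact orbitals if $n_\Psi=n_0$.

The \emph{exact functional} for Problem~1 is given by
\[
G(n)=\tfrac12F_{LL}(2n)-T_s(n)+\int\ext\,n ,
\]
where $F_{LL}(\rho)$ is the least kinetic plus repulsion energy of an electronic
state with density $\rho$ \cite{Lieb}. Its minimum is $E_0/2$, and its set of
minimizers is $\cK(n_0)$. The first theorem applies to this functional, but
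does not depend on how the exact functional is defined.

\begin{theorem}\label{thm:exact}
For the square ${\rm H}_4$ molecule fixed above and every $\Psi^*\in\cK(n_0)$,
there are $c,t_0>0$ and a smooth curve $\Phi_t\in\cV$, $|t|\le t_0$, with
$\Phi_0=\Psi^*$, such that every Kohn-Sham functional satisfies
\begin{equation}\label{linear}
\cJ(\Phi_t)-\inf_\cV\cJ\ge ct,\qquad0\le t\le t_0 .
\end{equation}
Consequently, if a Kohn-Sham functional has a minimizer $\Psi$ with density
$n_0$, then it is not differentiable at $\Psi$, even as a function on $\cV$.
Moreover, no bound $\cJ(\Phi)-\cJ(\Psi)=o(\|(I-D)\Phi\|)$ holds as $\Phi\to\Psi$
in $\cV$.
\end{theorem}

For approximate functionals, we measure the modelling error in the energy norm
of the orbitals. Write $U_\delta(\Psi)=\{\Phi\in\cV:\|\Phi-\Psi\|\le\delta\}$.

\begin{theorem}\label{thm:approx}
For the same molecule and every $\Psi^*\in\cK(n_0)$, there are
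$C,\varepsilon_0>0$, depending only on $L$ and $\Psi^*$, with the following
properties. Let $0<\varepsilon\le\varepsilon_0$, and let $\cJ$ be a Kohn-Sham
functional with a minimizer $\Psi$ such that $\|\Psi-\Psi^*\|\le\varepsilon$.
\begin{enumerate}
\item[(a)] If \eqref{quad} holds on $U_{C\varepsilon}(\Psi)$, then
$K\ge1/(C\varepsilon)$.
\item[(b)] Let $\cJ$ be continuously differentiable near
$U_{C\varepsilon}(\Psi)$, and let $B$ satisfy \eqref{prec}. If one of
Algorithms 1--3 satisfies \eqref{contr} for all
$\Phi\in U_{C\varepsilon}(\Psi)$, then
\[
\chi\ge1-C\kappa^{5/2}\varepsilon .
\]
\end{enumerate}
\end{theorem}

Let us sketch the proof of (b). By \eqref{linear}, the residual has size of
order one somewhere within distance $\cO(\varepsilon)$ of $\Psi$. To avoid
overshooting, the step size must then be $\cO(\varepsilon)$. In a direction that
preserves the density, however, the curvature of $\cJ$ is that of $T$, whatever
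$G$ may be. In this direction such a small step makes little progress.

\subsection{The error in the energy}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:regular} and Proposition~\ref{prop:nonunique}, we can apply
Proposition~\ref{prop:split} to $\Psi^*$ and an element of another class in
$\cK(n_0)$. The two curves have equal densities, so
\[
\cJ(\Phi_t)-\inf_\cV\cJ\ge\cJ(\Phi_t)-\cJ(\Phi_t')=T(\Phi_t)-T(\Phi_t')\ge ct .
\]
If $\Psi$ is a minimizer with density $n_0$, take $\Psi^*=\Psi$. The function
$t\mapsto\cJ(\Phi_t)$ has a minimum at $0$ and grows at least linearly to the
right, so it is not differentiable there. The last assertion follows from
$\|(I-D)\Phi_t\|\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Take $t=\varepsilon$ in \eqref{linear}. This gives
\begin{equation}\label{test}
\|\Phi_\varepsilon-\Psi\|\le C\varepsilon,\qquad
\cJ(\Phi_\varepsilon)-\cJ(\Psi)\ge c\varepsilon .
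\end{equation}
Since $\|(I-D)\Phi_\varepsilon\|\le C\|\Phi_\varepsilon-\Psi\|$, the claim
follows.
\end{proof}

\subsection{The contraction factor}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Constants depend only on $L$ and $\Psi^*$ unless stated otherwise. Symmetric
orthonormalization of the segment from $\Psi$ to $\Phi_\varepsilon$ gives a
smooth path in $\cV$ of length at most $C_0\varepsilon$. We use \eqref{contr}
only on $U=U_{C_0\varepsilon}(\Psi)$.

\emph{Step 1: Contraction bounds the length of a step.} Let $\Phi\in U$, and
suppose that $\|S\|\le c_1/\kappa$ with a small constant $c_1$. By
\eqref{contr} and Lemma~\ref{lem:step}(iii),
$\|(I-D)\Phi^+\|\le C\sqrt\kappa\,\|\Phi-\Psi\|$. For small $\varepsilon_0$ we
also have $\|DX\|=\|(D-D_\Phi)X\|\le\frac12\|X\|$. Parts (i) and (ii) of the
lemma give
\[
\frac{\|S\|}{2\kappa}\le\|(I-D)X\|\le C\sqrt\kappa\,\|\Phi-\Psi\|+C\|S\|^2 .
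\]
The last term can be absorbed if $c_1$ is small. Hence
\begin{equation}\label{steplength}
\|S\|\le C_1\kappa^{3/2}\|\Phi-\Psi\| .
\end{equation}
We may assume that $C_0C_1\kappa^{5/2}\varepsilon<c_1$, since otherwise the
assertion follows from $\chi\ge0$. Now $S$ depends continuously on $\Phi$ and
vanishes at $\Psi$. By \eqref{steplength}, $\|S\|$ cannot reach $c_1/\kappa$ on
a path in $U$ that starts at $\Psi$. So \eqref{steplength} holds along every
such path.

\emph{Step 2: The step size is small.} Integrate Lemma~\ref{lem:step}(iv) along
the path from $\Psi$ to $\Phi_\varepsilon$. By \eqref{test} and
\eqref{steplength},
$c\varepsilon\le\Theta\,C_1\kappa^{3/2}(C_0\varepsilon)^2$. Therefore
\begin{equation}\label{small}
1/\vartheta=\kappa/\Theta\le C\kappa^{5/2}\varepsilon .
\end{equation}

\emph{Step 3: A direction of bounded curvature.} Let $Z,Z^*$ be the complex
forms of $\Psi,\Psi^*$, and let $Q$ be the map of Lemma~\ref{lem:Q} at $Z^*$.
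Fix a real $f\in C_c^\infty(\Omega)$, $f\ne0$, with $\int f(Z^*)^2=0$. The curve
$Y_s=Q(e^{isf}Z)$ lies in $\cV$, starts at $\Psi$ and has constant density.
Hence
\[
j(s):=\cJ(Y_s)-\cJ(\Psi)=T(Y_s)-T(\Psi).
\]
Minimality gives $j'(0)=0$. Since $Y_s$ depends smoothly on $(s,Z)$, we have
$j''(0)\le C$ for small $\varepsilon_0$.

Put $W=(I-D)\dot Y_0$. For $Z=Z^*$ we have $\dot Y_0=ifZ^*$ by \eqref{Qder}. In
this case $W\ne0$. Otherwise $\dot Y_0$ would be tangent to $[Z^*]$, that is, a
real multiple of $iZ^*$, and $f$ would be constant. By continuity, $\|W\|\ge c$
for all $Z$ under consideration.

\emph{Step 4: One iteration from $Y_s$.} We let $s\downarrow0$ with $\cJ$ and
$B$ fixed, so the remainders in this step may depend on them. At $\Phi=Y_s$,
both $S$ and $R$ are $\cO(s)$ by \eqref{steplength}. Thus $DR=(D-D_{Y_s})R$ and
$(I-D)D_{Y_s}S$ are $\cO(s^2)$. Parts (ii) and (iv) of Lemma~\ref{lem:step} give
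\begin{align*}
(I-D)Y_s^+&=sW-(I-D)B^{-1}(I-D)R+\cO(s^2),\\
j'(s)&=\iip{R,(I-D_{Y_s})\dot Y_s}=\iip{R,W}+\cO(s^2).
\end{align*}
By part (iii),
\[
\big((I-D)Y_s^+,W\big)_{\hat B}=s\|W\|_{\hat B}^2-sj''(0)+\cO(s^2).
\]
By \eqref{contr}, the left hand side is at most
$\chi s\|W\|_{\hat B}^2+\cO(s^2)$. Hence $(1-\chi)\|W\|^2_{\hat B}\le j''(0)$.
With Step~3 this gives $1-\chi\le C/\vartheta$, and \eqref{small} finishes the
proof.
\end{proof}

\subsection{The error in the density}

A qualitative form of Theorem~\ref{thm:approx} can be stated in terms of the
density alone. It shows that uniform convergence guarantees force a positive
modelling error.

\begin{corollary}\label{cor}
For the same molecule, let $\delta,K>0$, $\chi<1$ and $\kappa_0\ge1$. There is
$\varrho>0$ such that
\[
\|\sqrt{n_\Psi}-\sqrt{n_0}\|\ge\varrho
\]
for every minimizer $\Psi$ of a Kohn-Sham functional $\cJ$ with one of the
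following properties.
\begin{enumerate}
\item[(a)] The bound \eqref{quad} holds on $U_\delta(\Psi)$.
\item[(b)] $\cJ$ is $C^1$ near $U_\delta(\Psi)$, and \eqref{contr} holds on this
set for one of the algorithms and a preconditioner with $\kappa\le\kappa_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Otherwise there are such minimizers $\Psi_k$, with densities $n_k$, for which
$\sqrt{n_k}\to\sqrt{n_0}$ in $V$. Let $Z=\sqrt{n_0}\,e^{i\theta/2}\in\cK(n_0)$
be a normal form. The functions $\sqrt{n_k}\,e^{i\zeta_m\theta/2}$ converge to
$Z$ in $V^2$ if first $k\to\infty$ and then $m\to\infty$. Applying
Lemma~\ref{lem:Q} to a diagonal sequence, we obtain
\[
\limsup T(\Psi_k)=\limsup T_s(n_k)\le T_s(n_0).
\]
A subsequence of $\Psi_k$ therefore converges weakly in $V^2$ and almost
everywhere to some $\Psi^*$ with density $n_0$. The $L_2$-norms converge, so the
convergence is strong in $L_2$ and $\Psi^*\in\cV$. By lower semicontinuity,
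$\Psi^*\in\cK(n_0)$ and $T(\Psi_k)\to T(\Psi^*)$. Thus
$\|\Psi_k-\Psi^*\|\to0$, which contradicts Theorem~\ref{thm:approx}.
\end{proof}

\section{Further comments and conclusions}

{\bf Smooth functionals of high accuracy:} Theorem~\ref{thm:approx} concerns a
nonempty class of smooth functionals, since smoothness alone does not limit the
accuracy. Consider
\[
G_k(n)=\int\ext\,n+k\int(n-n_0)^2 .
\]
The corresponding $\cJ_k$ is a polynomial on $V^2$. It has a minimizer $\Psi_k$
by the usual relaxation argument \cite{Lions}. Indeed, by weak lower
semicontinuity it attains its minimum among pairs with Gram matrix at most $I$,
and we may take this matrix to be diagonal. If one orbital had norm less than
one, the second variation in this orbital would be nonnegative on a subspace of
codimension at most two. On normalized test functions from a fixed
three-dimensional space, dilated by a large factor $r$, it is at most
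$-c/r+\cO(r^{-2})$. This is a contradiction.

Comparison with an element of $\cK(n_0)$ shows that $\Psi_k$ is bounded, that
$n_{\Psi_k}\to n_0$ in $L_2$, and that $\limsup T(\Psi_k)\le T_s(n_0)$. As in the
proof of Corollary~\ref{cor}, a subsequence converges in $V^2$ to exact
orbitals.
\medskip

{\bf The variational class:} Our results concern real, doubly occupied orbitals
and energies of the form \eqref{KS}, as in the Kohn-Sham model of \cite{SRNB}.
We make no claim for fractional occupations, complex or spin-unrestricted
orbitals, or orbital dependent functionals such as hybrids.
Theorem~\ref{thm:exact} shows that a differentiable formulation which is exact
for all neutral molecules with non-degenerate singlet ground states must go
beyond Problem~1. Four electrons are the fewest for which our mechanism can
occur, because for $N=1$ the density determines the kinetic energy.
\medskip

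{\bf Convergence and acceleration:} Theorem~\ref{thm:approx}(b) bounds the
uniform one-step contraction factor, which is the quantity estimated in
\cite{SRNB}. It does not exclude a better rate once the iteration error is much
smaller than the modelling error. Nor does it cover line searches or subspace
acceleration such as DIIS. Our constants depend on $L$ and are not explicit, and
we do not know whether the order $\varepsilon$ in Theorem~\ref{thm:approx} is
attained.

\end{document}
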